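\documentclass[letterpaper,10pt]{article}
\usepackage[total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\LCP}{\textnormal{LCP}}
\newcommand{\Diag}{\textnormal{Diag}}
\newcommand{\setD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Self-Dual Embedding of Convex Quadratic Programs\\ that is a Quadratic Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The homogeneous self-dual embedding turns any linear program into a linear program that has a known central point and yields a solution or a certificate of infeasibility. Its known counterparts for convex Quadratic Programs (QPs) leave the class of QPs, or need a big-$M$ constant, or need strict convexity and lack an interior point. We present a Cascaded QP (CQP), a chain of homogeneous copies of the given problem, with three properties: (i) it is a convex QP whose data are affine in the given data, (ii) the all-ones vector lies on its central path, and (iii) \emph{every} optimal solution contains an exact solution of the given QP or an exact certificate that none exists. Apart from a scaling of the data, only convexity is assumed. For a QP with $n$ variables and constraints in total, $O(n^2\log n)$ copies suffice for all real data, however large the solution is. For $L$-bit rational data, $O(\log L)$ copies suffice. We also prove that $\Omega(n^2)$ copies are necessary in any continuous embedding that has an interior point and property (iii). A single copy with a skew-symmetric border of any size fails even if just one of its solutions is required to be informative.
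\end{abstract}

\section{Introduction}\label{sec:intro}

Model Predictive Control (MPC) and branch-and-bound methods generate long sequences of convex Quadratic Programs (QPs), some of which have no solution. A solver used in this way should return a solution when there is one and a proof of infeasibility otherwise.

For Linear Programs (LPs) this is achieved by the Homogeneous Self-Dual (HSD) embedding of Ye, Todd and Mizuno~\cite{YTM}. The embedding is again an LP, contains no large constant, and has a known point on its central path. Any strictly complementary solution of it gives a solution or a certificate for the original LP.

The available constructions for QPs each lose part of this. Ye~\cite{Ye97} and Andersen and Ye~\cite{AY} carried the method over to monotone complementarity problems. The homogeneous model that came out of this work contains the nonlinear term $x^TMx/\tau$. It underlies the solvers in~\cite{SCS,Clarabel,EIQP} and the recent method of~\cite{CSO}, but it is not a QP and needs its own algorithms. Rewriting the objective with a second-order cone~\cite{ECOS} also leaves the class of QPs. Big-$M$ constructions~\cite{KMY} keep the optimality conditions linear, but they are exact only if the constant dominates the size of an unknown solution. Raghunathan~\cite{HQP} proposed a Homogeneous QP (HQP) with one additional variable $\tau$ that is penalized quadratically, so that any QP algorithm can detect infeasibility. A related least-squares formulation appears in~\cite{Bemporad}. The HQP needs a positive definite reduced Hessian and a parameter computed from it, and it has no interior point when the QP is infeasible. Accordingly,~\cite{HQP} solves it with an infeasible Interior Point Method (IPM), whose analysis assumes a bound on the solution and its multipliers.

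This leaves a basic question. Can an arbitrary convex QP be embedded \emph{exactly} in a convex QP that has a known central point, with no bound on the solution? We show that the answer is no for embeddings of the usual shape, and yes if several copies of the problem are allowed. We also determine the number of copies up to a logarithmic factor.

Our Cascaded QP (CQP) is a chain of $K$ blocks. Each block combines the border of~\cite{YTM} with a quadratic term in $\tau$ as in~\cite{HQP}. The new ingredient is the coupling: the artificial variable of one block sets the scale of the next. Let $n$ be the number of variables plus constraints. We prove the following.
\begin{enumerate}
\item With $K=O(n^2\log n)$, every optimal solution of CQP contains a solution or a certificate, for all real data (Theorems~\ref{thm:recover} and~\ref{thm:main}). This goes beyond the HSD embedding even for LPs, since strict complementarity is not needed. If a solution or certificate of norm $\Lambda$ exists, $O(\log\log\Lambda)$ blocks suffice (Theorem~\ref{thm:size}).
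\item Every feasible point of CQP with a small objective value gives an approximate solution or certificate. The error bound contains no condition number (Theorem~\ref{thm:robust}).
\item Under the general conditions of \S\ref{sec:lower}, an exact embedding needs $\Omega(n^2)$ copies, and one copy is never enough (Theorem~\ref{thm:lower}).
\end{enumerate}

Several earlier ideas are related to the proofs. A chain of copies also appears in Ramana's exact dual for semidefinite programs~\cite{Ramana}. Our upper bound rests on the principle that few parameters can generate only few scales. Other forms of it are Abhyankar's inequality~\cite{Abhyankar} and Goemans's lemma in~\cite{Radzik}, and our proof is a pigeonhole argument in the manner of Siegel's lemma. The lower bound counts nested discontinuities, in the spirit of~\cite{Hertling}, and uses the extended formulations of cyclic polygons due to Kwan, Sauermann and Zhao~\cite{KSZ}.

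The problem and its assumptions are stated in \S\ref{sec:problem}. \S\ref{sec:cqp} introduces CQP and proves that it is exact. \S\ref{sec:ipm} treats approximate solutions and the complexity of an IPM. \S\ref{sec:lower} proves the lower bound, \S\ref{sec:example} works through an example, and \S\ref{sec:conclusions} concludes.

\emph{Notation}. The all-ones vector is $e$, and $\Diag(u)$ is the diagonal matrix with diagonal $u$. A square matrix $A$ is \emph{monotone} if $z^TAz\ge0$ for all $z$. For the linear complementarity problem $\LCP(A,b)$, the \emph{slack} of $z$ is $w=Az+b$. The point $z$ is \emph{feasible} if $z,w\ge0$, \emph{strictly feasible} if $z,w>0$, and a \emph{solution} if it is feasible and $z^Tw=0$.

\section{Problem Formulation}\label{sec:problem}

We study the QP
\begin{equation}\label{qp}
\min_{y\in\R^{n_y}}\ \half y^TCy+c^Ty\quad\text{s.t.}\quad Ey\ge f,\quad y\ge0,
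\end{equation}
where $C$ is symmetric and $E\in\R^{m\times n_y}$. Put $n=n_y+m$ and
\[
M=\begin{pmatrix}C&-E^T\\E&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-f\end{pmatrix}.
\]

\begin{assumption}\label{as:convex}
The matrix $C$ is positive semidefinite, so that $M$ is monotone.
\end{assumption}
\begin{assumption}\label{as:scale}
We have $n\ge2$ and $\sum_{i,j}|M_{ij}|+\sum_i|q_i|\le1$.
\end{assumption}

Assumption~\ref{as:scale} is met by adding a dummy variable if necessary and dividing all data by one positive number. We assume no strict convexity, rank condition or interior point. Equalities may therefore be written as pairs of inequalities, and free variables as differences. The results of \S\ref{sec:cqp} and \S\ref{sec:ipm} hold for any monotone $M$.

A point $y$ minimizes~\eqref{qp} iff there is a multiplier $\lambda$ such that $x=(y,\lambda)$ solves $\LCP(M,q)$. A \emph{certificate} is a vector $x$ with
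\begin{equation}\label{cert}
x\ge0,\qquad M^Tx\le0,\qquad q^Tx=-1.
\end{equation}
By Farkas' lemma a certificate exists iff $\LCP(M,q)$ is infeasible. For $x=(y,\lambda)$, conditions~\eqref{cert} give $Cy=0$, $E^T\lambda\le0$, $Ey\ge0$ and $c^Ty-f^T\lambda=-1$. If $f^T\lambda>0$, then $\lambda$ proves that~\eqref{qp} is infeasible. Otherwise $c^Ty<0$, and $y$ proves that~\eqref{qp} is unbounded if it is feasible.

We use three standard facts about a monotone matrix $A$.
\begin{enumerate}[(F1)]
\item If $\LCP(A,b)$ is feasible, it has a solution~\cite[Theorem~3.1.2]{CPS}.
\item If $z^TAz=0$, then $A^Tz=-Az$.
\item Let $z$ be feasible and $\bar z$ a solution, with slacks $w$ and $\bar w$. Expanding $(z-\bar z)^T(w-\bar w)$ gives
\[
(z-\bar z)^TA(z-\bar z)+z^T\bar w+\bar z^Tw=z^Tw,
\]
and all three terms on the left are nonnegative.
\end{enumerate}

\section{Cascaded QP Formulation}\label{sec:cqp}

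Define
\[
r=e-Me-q,\qquad\rho=1+q^Te,\qquad\beta=r^Te+\rho=n+1-e^TMe.
\]
Assumption~\ref{as:scale} gives $\|r\|_\infty\le2$, $0\le\rho\le2$ and $\beta\ge2$. Fix the constant $\theta_0=1$. The CQP with $K$ blocks is
\begin{subequations}\label{cqp}
\begin{align}
\min\quad&\sum_{k=1}^K\Big((x^k)^TMx^k+\tau_k^2-\theta_{k-1}\tau_k+\theta_k^2+\beta\theta_k\Big)\label{cqp.obj}\\
\text{s.t.}\quad&s^k=Mx^k+q\tau_k+r\theta_k\label{cqp.s}\\
&\kappa_k=-q^Tx^k+\tau_k+\rho\theta_k-\theta_{k-1}\label{cqp.kappa}\\
&\omega_k=-r^Tx^k-\rho\tau_k+\theta_k+\beta\label{cqp.omega}\\
&(x^k,\tau_k,\theta_k)\ge0,\quad(s^k,\kappa_k,\omega_k)\ge0,\qquad k=1,\ldots,K.
\end{align}
\end{subequations}
Its data are affine functions of $(M,q)$. The blocks interact only through the scalars $\theta_{k-1}$. \S\ref{sec:structure} describes the structure of CQP, and \S\ref{sec:equiv} shows that CQP answers the original problem as soon as $\theta_K=0$. \S\ref{sec:K} bounds the number of blocks needed for this.

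\subsection{Structure of CQP}\label{sec:structure}

For a single block write $z=(x,\tau,\theta)$ and $w=(s,\kappa,\omega)$. Let $e_\tau$ and $e_\theta$ be the last two unit vectors of $\R^{n+2}$, and put
\[
G=\begin{pmatrix}M&q&r\\-q^T&1&\rho\\-r^T&-\rho&1\end{pmatrix},\qquad
\langle z,z'\rangle=\half z^T(G+G^T)z',\qquad|z|^2=\langle z,z\rangle=x^TMx+\tau^2+\theta^2.
\]
Equations \eqref{cqp.s}--\eqref{cqp.omega} read $w=Gz-ae_\tau+\beta e_\theta$ with $a=\theta_{k-1}$. They imply
\begin{equation}\label{gap}
z^Tw=x^TMx+\tau^2-a\tau+\theta^2+\beta\theta.
\end{equation}
Let $B(a)$ denote $\LCP(G,-ae_\tau+\beta e_\theta)$. By (F3), two solutions of $B(a)$ satisfy $|z-z'|=0$. Hence \emph{all solutions of $B(a)$ have the same $\theta$}.

Stack the blocks into vectors $\widehat z$ and $\widehat w$, so that the equations of CQP become $\widehat w=\Mh\widehat z+\qh$. The following observations are immediate.
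\begin{enumerate}[(O1)]
\item \emph{CQP is convex.} By~\eqref{gap} its objective is $\widehat z^T(\Mh\widehat z+\qh)$, and
\begin{equation}\label{mono}
\widehat z^T\Mh\widehat z=\sum_{k=1}^K|z^k|^2-\sum_{k=2}^K\theta_{k-1}\tau_k\ \ge\ \sum_{k=1}^K(x^k)^TMx^k+\theta_K^2.
\end{equation}
\item \emph{CQP is self-dual}, in the sense that each feasible point supplies its own multipliers (cf.~\cite{Dorn}). The gradient of the objective is $\widehat w+\Mh^T\widehat z$. Stationarity therefore holds with multiplier $\widehat w$ for $\widehat z\ge0$ and multiplier $\widehat z$ for $\widehat w\ge0$.
\item \emph{The all-ones vector is on the central path.} By the choice of $r,\rho,\beta$, the point $\widehat z=e$ has $\widehat w=e$. With the multipliers of (O2), every complementarity product equals $1$.
\item \emph{The optimal value is $0$ and the optimal set is bounded.} By (F1), the optimal solutions are exactly the solutions of $\LCP(\Mh,\qh)$. These are the points at which $z^k$ solves $B(\theta_{k-1})$ for every $k$. By (F3) with the feasible point $e$, they satisfy $e^T(\widehat z+\widehat w)\le K(n+2)$.
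\end{enumerate}

By induction on $k$, the value of $\theta_k$ is the same at all optimal solutions and does not depend on $K\ge k$. We denote it by $\theta_k^\star$, with $\theta_0^\star=1$. At a solution of $B(a)$, equation~\eqref{gap} gives $\beta\theta\le a\tau-\tau^2\le a^2/4$. Hence
\begin{equation}\label{square}
\theta_k^\star\le(\theta_{k-1}^\star)^2/8,\qquad\theta_k^\star\le8^{1-2^k}.
\end{equation}
In particular, once the sequence reaches zero it stays there.

\subsection{Equivalence between QP and CQP}\label{sec:equiv}

\begin{theorem}\label{thm:recover}
Suppose $\theta_K^\star=0$. Take any optimal solution of CQP, and let $k$ be the first index with $\theta_k=0$. If $\tau_k>0$, then $x^k/\tau_k$ solves $\LCP(M,q)$. If $\tau_k=0$, then $q^Tx^k<0$ and $x^k/(-q^Tx^k)$ is a certificate.
\end{theorem}
\begin{proof}
Since $\theta_k=0$, we have $s^k=Mx^k+q\tau_k\ge0$ and $(x^k)^Ts^k=0$. If $\tau_k>0$, division by $\tau_k$ gives the first claim. If $\tau_k=0$, then $(x^k)^TMx^k=0$, and (F2) gives $M^Tx^k=-s^k\le0$. Finally, $\kappa_k\ge0$ gives $q^Tx^k\le-\theta_{k-1}<0$.
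\end{proof}

\subsection{Conditions on $K$}\label{sec:K}

We start with a bound in terms of the size of the answer.

\begin{theorem}\label{thm:size}
Suppose $\LCP(M,q)$ has a solution or a certificate $\bar x$ with $\|\bar x\|_1\le\Lambda$. If $8^{2^{K-1}-1}\ge1+\Lambda$, then $\theta_K^\star=0$.
\end{theorem}
\begin{proof}
Let $a=\theta_{K-1}^\star$, so that $a\le1/(1+\Lambda)$ by~\eqref{square}. If $\bar x$ is a solution, then $-q^T\bar x=\bar x^TM\bar x$. In this case take $\tau=a/(1+\bar x^TM\bar x)$ and $x=\tau\bar x$. If $\bar x$ is a certificate, then $\bar x^TM\bar x=0$ and $M\bar x\ge0$ by (F2). In this case take $\tau=0$ and $x=a\bar x$. With $\theta=0$, both choices give $s\ge0$, $x^Ts=0$, $\kappa=0$ and $\omega\ge2-2a(\Lambda+1)\ge0$. So $B(a)$ has a solution with $\theta=0$.
\end{proof}

For example, six blocks cover $\Lambda=10^{27}$. For rational data of $L$ bits there is a solution or certificate with $\log\Lambda$ polynomial in $L$, so $K=O(\log L)$ suffices.

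For real data of a given dimension, $\Lambda$ can be arbitrarily large. Our main result is that the cascade reaches zero after a bounded number of blocks all the same.

\begin{theorem}\label{thm:main}
Let $N\le n^2+n$ be the number of distinct nonzero absolute values among the entries of $M$ and $q$. Then $\theta_K^\star=0$ for all
\[
K\ \ge\ K^\star:=\big\lceil3(N+2)\log_2\big((N+2)(n+2)\big)\big\rceil.
\]
In particular, one value $K=O(n^2\log n)$ works for every QP satisfying Assumptions~\ref{as:convex}--\ref{as:scale}.
\end{theorem}

The proof uses three lemmas. Lemma~\ref{lem:basis} is a standard fact on complementary bases. Lemma~\ref{lem:slope} shows that each block with $\theta>0$ exhibits a small positive ratio of minors. Lemma~\ref{lem:count} shows that there cannot be many such ratios.

\begin{lemma}\label{lem:basis}
If $B(a)$ has a solution, then it has one supported on a complementary basis. This is a nonsingular submatrix of $[\,-G\ \ I\,]$ that contains, for each $i$, exactly one of the columns of $z_i$ and $w_i$.
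\end{lemma}
\begin{proof}
Take a solution $(z,w)$ of minimal support. Its columns are linearly independent, since otherwise a move along a kernel vector would shrink the support. They include at most one column from each pair. Let $S$ be a maximal set of columns that contains them and has these two properties. Suppose $S$ misses pair $i$. Then both columns of that pair lie in the span of $S$. So there is a kernel vector $(z',w')$, supported on $S$ and pair $i$, with $z_i'=1$ and $w_i'=-1$. It satisfies $(z')^TGz'=(z')^Tw'=-1$, which contradicts the monotonicity of $G$.
\end{proof}

\begin{lemma}\label{lem:slope}
Suppose $a>0$ and $B(a)$ has a solution with $\theta>0$. Then there is a number $\sigma$, equal up to sign to an entry of the inverse of a complementary basis, such that
\[
0<\sigma\le a/2\qquad\text{and}\qquad\theta\le\sigma a.
\]
\end{lemma}
\begin{proof}
Take the basis of Lemma~\ref{lem:basis}. Its solution has the same value of $\theta$. Let $z'=(x',\tau',\theta')$ and $z''=(x'',\tau'',\theta'')$ be the basic solutions of $w=Gz-e_\tau$ and $w=Gz+e_\theta$ for this basis, with no sign restrictions. For all real $u,v$, the point $uz'+vz''$ is the basic solution of $w=Gz-ue_\tau+ve_\theta$. It has $z^Tw=0$ because the basis is complementary. Thus
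\[
|uz'+vz''|^2=u(u\tau'+v\tau'')-v(u\theta'+v\theta'')\qquad\text{for all }u,v.
\]
Comparing coefficients gives
\[
|z'|^2=\tau',\qquad|z''|^2=-\theta'',\qquad2\langle z',z''\rangle=\tau''-\theta'.
\]
Note that $\langle e_\tau,z\rangle=\tau$ for every $z$. The first identity therefore gives $|e_\tau-2z'|^2=1$, and the third gives $\theta'=\langle e_\tau-2z',z''\rangle$. By the Cauchy--Schwarz inequality and the second identity, $(\theta')^2\le-\theta''$.

Put $\sigma=\theta'$. The basic solution of $B(a)$ is $az'+\beta z''$, so
\[
0<\theta=a\theta'+\beta\theta''\le a\sigma-\beta\sigma^2.
\]
Since $\beta\ge2$, both claimed inequalities follow.
\end{proof}

The \emph{length} of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative.

\begin{lemma}\label{lem:count}
For $k=1,\ldots,K$, let $P_k$ and $Q_k$ be integer polynomials in $N$ variables, of degree at most $D$ and length at most $H$. Suppose that at some $d\in\R^N$ the ratios $\sigma_k=P_k(d)/Q_k(d)$ are defined and satisfy
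\begin{equation}\label{super}
0<\sigma_k\le\half\,\sigma_1\cdots\sigma_{k-1},\qquad k=1,\ldots,K,
\end{equation}
where the empty product is $1$. Then $2^K\le K(KD+1)^N\log_2(6H)$.
\end{lemma}
\begin{proof}
For $S\subseteq\{1,\ldots,K\}$ let $\pi_S=\prod_{k\in S}\sigma_k$. Order the sets by increasing $\sum_{k\in S}2^k$. Passing from one set to the next inserts some index $k$ and removes $1,\ldots,k-1$. By~\eqref{super} this multiplies $\pi_S$ by at most $1/2$. So each $\pi_S$ exceeds the sum of all later ones. It follows that the sums $\sum_{S\in\mathcal S}\pi_S$, for the $2^{2^K}$ families $\mathcal S$ of subsets, are pairwise distinct.

Multiply these sums by $\prod_kQ_k(d)\ne0$. The results are the values at $d$ of the integer polynomials
\[
F_{\mathcal S}=\sum_{S\in\mathcal S}\ \prod_{k\in S}P_k\prod_{k\notin S}Q_k,
\]
which are therefore pairwise distinct. Each has degree at most $KD$ and length at most $(2H)^K$. There are at most $(KD+1)^N$ monomials of such degree, and at most $2(2H)^K+1\le(6H)^K$ choices for each coefficient. Hence $2^{2^K}\le(6H)^{K(KD+1)^N}$. Taking logarithms proves the claim.
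\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{square} it suffices to treat $K=K^\star$. Suppose $\theta_K^\star>0$, so that $\theta_k^\star>0$ for all $k\le K$. Lemma~\ref{lem:slope}, applied to $B(\theta_{k-1}^\star)$, gives numbers $\sigma_k$ with
\[
0<\sigma_k\le\theta_{k-1}^\star/2,\qquad\theta_k^\star\le\sigma_k\theta_{k-1}^\star.
\]
The second inequality gives $\theta_{k-1}^\star\le\sigma_1\cdots\sigma_{k-1}$, and the first then gives~\eqref{super}.

Let $d\in\R^N$ list the distinct nonzero absolute values of the data, and let $p=n+2\ge4$. Each entry of $[\,-G\ \ I\,]$ is an integer polynomial in $d$ of degree at most $1$ and length at most $p$. By Cramer's rule, Lemma~\ref{lem:count} applies with $D=p$ and $H=p^{2p}\ge p!\,p^p$. Since $\log_2(6H)\le3+p^2\le2p^2$, we obtain
\[
2^K\le2Kp^2(Kp+1)^N\le(2Kp)^{N+2}.
\]
Let $h=\log_2((N+2)p)\ge3$. Then $3(N+2)h\le K\le4(N+2)h$, so $2Kp\le8h\,2^h<2^{3h}$. This gives $(2Kp)^{N+2}<2^{3(N+2)h}\le2^K$, a contradiction.
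\end{proof}

\begin{remark}
Sparsity and repeated entries reduce $N$. For time-invariant MPC with the states kept as variables, $N$ is bounded independently of the horizon. Thus $K^\star$ grows only logarithmically with the horizon.
\end{remark}

\begin{remark}
The blocks can also be solved one after another, stopping at the first $\theta_k=0$. This is a rule for updating a big-$M$ constant, with $1/\theta_{k-1}$ in the role of the constant. The number of rounds is bounded independently of the magnitudes of the data. No schedule fixed in advance, such as repeated doubling or squaring, has this property.
\end{remark}

\section{Approximate Solutions and Interior Point Methods}\label{sec:ipm}

Let $0<\delta\le1$. We call $x\ge0$ a \emph{$\delta$-solution} if some $s\ge0$ satisfies $\|s-Mx-q\|_\infty\le\delta$ and $x^Ts\le\delta$. We call $x\ge0$ a \emph{$\delta$-certificate} if $M^Tx\le\delta e$ and $q^Tx=-1$. A $\delta$-certificate proves that every feasible point $\bar x$ of $\LCP(M,q)$ has $\|\bar x\|_1\ge1/\delta$, because $0\le x^T(M\bar x+q)\le\delta\|\bar x\|_1-1$. Both notions refer to the original problem, after all rescaling has been undone.

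\subsection{Recovery from an Approximate Solution}

\begin{theorem}\label{thm:robust}
Let $\gamma=\delta/7$. Suppose that $K\ge K^\star$ or that $8^{1-2^K}\le\gamma^6/2$. Take any feasible point of CQP with objective value at most $\epsilon=\gamma^{17}$. Then there is a first index $k\ge1$ with $\theta_k\le\gamma^6$, and the following holds.
\begin{enumerate}[(i)]
\item If $\tau_k\ge\gamma^2\theta_{k-1}$, then $x^k/\tau_k$ is a $\delta$-solution.
\item Otherwise $q^Tx^k<0$, and $x^k/(-q^Tx^k)$ is a $\delta$-certificate.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} or by~\eqref{square}, $\theta_K^\star\le\gamma^6/2$. By (F3) and~\eqref{mono}, $(\theta_K-\theta_K^\star)^2\le\epsilon$. Hence $\theta_K\le\gamma^6$, and $k$ exists. Drop the index $k$ and put $a=\theta_{k-1}>\gamma^6$. Then $\epsilon\le\gamma^5a^2$. Every block has a nonnegative gap, so the gap~\eqref{gap} of this block is at most $\epsilon$. Therefore
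\[
2\theta\le\epsilon+a^2/4,\qquad x^TMx\le\epsilon+a\tau.
\]
The first inequality gives $\theta\le a^2$. Together with $\theta\le\gamma^6$ it yields $\theta\le\gamma^3a$.

In case (i) the vector $s/\tau$ satisfies
\[
\|s/\tau-Mx/\tau-q\|_\infty=\|r\|_\infty\theta/\tau\le2\gamma,\qquad x^Ts/\tau^2\le\epsilon/(\gamma^4a^2)\le\gamma.
\]

In case (ii), $\kappa\ge0$ gives $-q^Tx\ge a-\tau-2\theta\ge a/2$. Moreover $x^TMx\le(\gamma^5+\gamma^2)a^2$. The matrix $M+M^T$ is positive semidefinite with norm at most $2$, so
\[
\|(M+M^T)x\|_2\le2\sqrt{x^TMx}\le2.5\,\gamma a.
\]
By~\eqref{cqp.s},
\[
M^Tx=(M+M^T)x-s+q\tau+r\theta\le(2.5\gamma+\gamma^2+2\gamma^3)\,ae\le3.5\,\gamma ae.
\]
Division by $-q^Tx\ge a/2$ completes the proof.
\end{proof}

The theorem does not depend on how the point was computed. If an algorithm only achieves $\widehat z\ge0$ and $\widehat w\ge-\eta e$, then $(\widehat z+\eta e)/(1+\eta)$ is feasible by (O3). We have not tried to optimize the exponent $17$.

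\subsection{Polynomial Complexity}

Consider a monotone LCP of order $\widehat n$ and a strictly feasible point whose complementarity products all equal $1$. From such a point, the path-following method of~\cite{KMY} reaches a feasible point of gap at most $\epsilon$ in $O(\sqrt{\widehat n}\log(\widehat n/\epsilon))$ iterations. By (O3) it applies to CQP unchanged. By Theorem~\ref{thm:robust} it returns a $\delta$-solution or a $\delta$-certificate after
\[
O\big(\sqrt{nK}\,\log(nK/\delta)\big)
\]
iterations. The constant is absolute, and no bound on the solution is needed. With $K\ge K^\star$, one fixed CQP serves all accuracies. If $\delta$ is known in advance, $K=O(\log\log(7/\delta))$ is enough.

The Newton matrix is $\Mh$ plus a positive diagonal matrix, and it is block lower triangular. An iteration thus needs $K$ factorizations of matrices $M+\Diag(u)$ with $u>0$, each followed by a $2\times2$ Schur complement. The dense vectors $q$ and $r$ do not enter these factorizations.

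\section{Lower Bound on the Number of Copies}\label{sec:lower}

Let $\mathcal P_n$ be the set of pairs $(M,q)$ of order $n$ that come from a QP~\eqref{qp} satisfying Assumptions~\ref{as:convex}--\ref{as:scale}. A \emph{regular embedding} is a continuous map $(M,q)\mapsto(\Mh,\qh)$ on $\mathcal P_n$ such that $\Mh$ is monotone and $\LCP(\Mh,\qh)$ is strictly feasible. The order of $\Mh$ is fixed but arbitrary.

A \emph{readout} is a continuous function $X(M,q,\widehat z)$ with values in $\R^n$. It \emph{succeeds} at $(M,q,\widehat z)$ if $X=\alpha x$ for some $\alpha\ne0$ and some solution $x$ of $\LCP(M,q)$. Each copy of the variables inside an embedding is a readout. CQP with a fixed $K=O(n^2\log n)$ is a regular embedding, and its readouts $x^1,\ldots,x^K$ satisfy both hypotheses of the next theorem.

\begin{theorem}\label{thm:lower}
Suppose a regular embedding has readouts $X^1,\ldots,X^K$ for which one of the following holds.
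\begin{enumerate}[(a)]
\item For every solvable $(M,q)\in\mathcal P_n$, some readout succeeds at each solution of $\LCP(\Mh,\qh)$.
\item For every solvable $(M,q)\in\mathcal P_n$, some readout succeeds at some solution of $\LCP(\Mh,\qh)$. In addition, each $X^k$ is linear in $\widehat z$, and $\widehat z^T\Mh\widehat z=0$ implies $(X^k)^TMX^k=0$.
\end{enumerate}
Then $K\ge\max\{n,\ (n-9)^2/2304-2\}$.
\end{theorem}

The additional condition in (b) says that the embedding keeps the curvature of each copy. It holds whenever the copy is a principal submatrix $M$ of $\Mh$ with a skew-symmetric border. So the construction of~\cite{YTM} has no exact continuous extension to QPs of that shape. This is true whatever number of variables is added, and even if only the limit of the central path is used.

The proof uses families in which the solution blows up repeatedly. Let
\[
T_J=\{t\in\R^J\,|\,1\ge t_1\ge\cdots\ge t_J\ge0\},
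\]
and put $t_0=1$ and $t_{J+1}=0$. A \emph{ladder of height $J$} is a compact subset $\setD$ of a Euclidean space, together with a continuous map from $\setD$ onto $T_J$ and a continuous map from $\setD$ to solvable pairs in $\mathcal P_n$. At every point of $\setD$ we require:
\begin{enumerate}[(L1)]
\item every solution $x$ has $x_1=1$, and $v^TMv=0$ implies $v_1=0$;
\item if $j\ge1$ and $t_j>0=t_{j+1}$, then every solution has $\|x\|_\infty\ge1/t_j$.
\end{enumerate}
Since $\setD$ is compact, Assumption~\ref{as:scale} can be enforced by one common scaling, which changes no solutions. We ignore it when constructing ladders.

\begin{lemma}\label{lem:ladder}
Under either hypothesis of Theorem~\ref{thm:lower}, a ladder of height $J$ forces $K\ge J+1$.
\end{lemma}
\begin{proof}
Call a point of $\setD$ together with a solution $\widehat z$ of its embedding a \emph{state}. By (F1), every point of $\setD$ belongs to a state.

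We first show that every sequence of states has a subsequence converging to a state. We may assume that the points of $\setD$ converge. Let $z^\circ$ be strictly feasible for the limiting embedding. Its slacks $w^\circ$ along the sequence converge to a positive vector, and eventually (F3) gives $\widehat z^Tw^\circ\le(z^\circ)^Tw^\circ$. So the solutions are bounded. Their limit points are solutions by continuity.

Call a readout \emph{dead} at a state if its first coordinate is zero there. By (L1), a successful readout is not dead. Any state can be replaced by one at which some readout succeeds, without changing the point of $\setD$ or the set of dead readouts. Under (a) no change is needed. Under (b), the difference $v$ of two solutions has $v^T\Mh v=0$ by (F3). Linearity and (L1) then show that the first coordinate of each readout is the same at all solutions.

We now prove the following claim for $j=J,J-1,\ldots,0$: over every $t\in T_J$ with exactly $j$ positive entries, there is a state with at least $J-j$ dead readouts. The case $j=J$ is trivial. Assume the claim for some $j\ge1$, and let $t$ have exactly $j-1$ positive entries. For large integers $\nu$, replace $t_j$ by $1/\nu$. Choose a state over this vector with $J-j$ dead readouts and a successful readout. Pass to a subsequence along which the states converge, and along which the dead readouts and the successful readout $X^k$ are fixed. By (L1) and (L2),
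\[
|X^k_1|\le\|X^k\|_\infty/\nu\longrightarrow0.
\]
The limit is a state over $t$. At this state the $J-j$ readouts are still dead, and $X^k$ is dead as well. This proves the claim.

For $j=0$ we obtain a state with $J$ dead readouts and one further readout that succeeds.
\end{proof}

To build a ladder of quadratic height we use two published results. The \emph{slack matrix} of a polygon lists the slack of each vertex in the inequality of each edge. By Yannakakis~\cite{Yannakakis}, the least number of nonnegative rank-one matrices that sum to it equals the extension complexity of the polygon. By Kwan, Sauermann and Zhao~\cite{KSZ}, a polygon with $V$ vertices on a circle has extension complexity at most $24\sqrt V$.

\begin{lemma}\label{lem:polygon}
If $J\ge1$ and $\ell\ge24\sqrt{J+2}$ are integers and $n\ge2\ell+8$, then there is a ladder of height $J$.
\end{lemma}
\begin{proof}
Let $\setD$ consist of all tuples formed by a vector $t\in T_J$, vectors $u_0,\ldots,u_{J+1},v_0,\ldots,v_J\in[0,1]^\ell$, and an orthogonal projection matrix $\Pi$ of order $\ell+3$, such that $\Pi a_i=0$ and $\Pi b_j=b_j$ for all $i,j$. Here
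\[
a_i=(1,\ t_i,\ t_i^2,\ u_i),\qquad b_j=(t_jt_{j+1},\ -t_j-t_{j+1},\ 1,\ -v_j).
\]
The set $\setD$ is closed and bounded.

We show that every $t\in T_J$ occurs. By compactness it suffices to treat $t_0>t_1>\cdots>t_{J+1}$. The points $g(\zeta)=(2\zeta,2\zeta^2)/(1+\zeta^2)$ lie on a circle. The expression $(\zeta-t_j)(\zeta-t_{j+1})/(1+\zeta^2)$ is an affine function of $g(\zeta)$. It vanishes at $g(t_j)$ and $g(t_{j+1})$ and is positive at the other points $g(t_i)$. Hence
\[
S_{ij}=(t_i-t_j)(t_i-t_{j+1})\in[0,1]
\]
is, up to positive scalings of rows and columns, a submatrix of the slack matrix of a cyclic polygon with $J+2$ vertices. So $S_{ij}=u_i^Tv_j$ for nonnegative vectors in $\R^\ell$. Rescale the two factors of each rank-one term to have the same largest entry, taking both to be zero if the term vanishes. Then all entries are at most $1$. Now $a_i^Tb_j=S_{ij}-u_i^Tv_j=0$, so the projection onto the span of the $b_j$ serves as $\Pi$.

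To a tuple in $\setD$ assign the QP
\begin{equation}\label{hard}
\min_{\xi\in\R,\ y\in\R^{\ell+3}}\ \half\xi^2-\xi+y_3\quad\text{s.t.}\quad-\Pi y\ge0,\quad y_2\ge1,\quad(\xi,y)\ge0.
\end{equation}
It has order $2\ell+8$, and we pad it to order $n$ with dummy variables. A feasible $y$ has $y^T\Pi y\le0$. Hence $\Pi y=0$ and $b_j^Ty=0$ for all $j$. Since $v_j\ge0$ and $y\ge0$, this gives
\begin{equation}\label{edge}
t_jt_{j+1}y_1-(t_j+t_{j+1})y_2+y_3\ge0,\qquad j=0,\ldots,J.
\end{equation}
Let $j\in\{0,\ldots,J\}$ satisfy $t_j>0=t_{j+1}$. Then~\eqref{edge} gives $y_3\ge t_jy_2\ge t_j$, and the feasible point $a_j/t_j$ attains this bound. So~\eqref{hard} is solvable, and every optimal solution has $\xi=1$, $y_2=1$ and $y_3=t_j$. Property (L1) holds with $\xi$ as the first coordinate. If $j\ge1$, inequality~\eqref{edge} with index $j-1$ becomes $t_{j-1}t_jy_1\ge t_{j-1}$. Thus $y_1\ge1/t_j$, which is (L2).
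\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The pairs $M=\Diag(1,t_1^2,\ldots,t_{n-1}^2)$ and $q=-(1,t_1,\ldots,t_{n-1})$, for $t\in T_{n-1}$, form a ladder of height $n-1$. Lemma~\ref{lem:ladder} gives $K\ge n$. For the second bound we may assume $(n-9)^2/2304\ge3$. Take $\ell=\lfloor(n-8)/2\rfloor$ and $J=\lfloor\ell^2/576\rfloor-2\ge1$. Lemmas~\ref{lem:ladder} and~\ref{lem:polygon} give $K\ge J+1\ge(n-9)^2/2304-2$.
\end{proof}

The diagonal ladder has $N\le2n$. So the dependence of Theorem~\ref{thm:main} on $N$ is also optimal up to the logarithm for sparse data.

\section{An Example}\label{sec:example}

The following family shows how the cascade finds the right scale. Minimize $\half t^2y_1^2-ty_1$ over $y\ge0$ in $\R^2$, where $t>0$ is small and $y_2$ is a dummy variable. Every solution has $y_1=1/t$, so no fixed bound on the variables is valid for the whole family.

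Here $r_1=1+t-t^2$, $\rho=1-t$ and $\beta=3-t^2$. In the first block set $x^1=(\xi,0)$ and solve
\[
t^2\xi-t\tau+r_1\theta=0,\qquad t\xi+\tau+\rho\theta=1,\qquad r_1\xi+\rho\tau-\theta=\beta.
\]
At $t=0$ this system is nonsingular, with solution $(\xi,\tau,\theta)=(2,1,0)$. For small $t>0$ its first equation therefore gives $\theta=t+O(t^2)>0$, and we have a solution of $B(1)$. Thus $\theta_1^\star=t+O(t^2)$.

The second block is solved by $\tau_2=\theta_1^\star/2$, $x^2=(\tau_2/t,0)$ and $\theta_2=0$, with $\omega_2=5/2+O(t)>0$. Two blocks recover $y_1=1/t$ exactly for every sufficiently small $t>0$. The amount by which the first block fails is the scale that the second block needs.

\section{Conclusions \& Future Work}\label{sec:conclusions}

Every convex QP embeds in a self-dual convex QP that has a known central point and no large constant. Any algorithm that solves the embedding exactly returns a solution or a certificate for the original problem. The price is a number of copies that lies between $\Omega(n^2)$ and $O(n^2\log n)$ for arbitrary real data, and that is at most doubly logarithmic in the size of the answer.

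These results are structural. They do not lower the iteration bound of the nonlinear homogeneous model, and we have not tested CQP numerically. Three questions remain. The first is whether the logarithmic gap between Theorems~\ref{thm:main} and~\ref{thm:lower} can be closed. The second is the best exponent in Theorem~\ref{thm:robust}, which matters for first-order methods. The third is how an implementation that adds blocks only when needed compares with existing solvers in MPC and branch-and-bound.

\end{document}
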